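# All-or-Nothing Link Augmentation on Confluent Trees: An Approximation Scheme and a Matching k-SUM Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

Congestion on a tree that carries management traffic to a gateway can be relieved by buying direct links to the gateway. Bhatia, Immorlica, Kimbrel, Mirrokni, Naor and Schieber gave an FPTAS for maximizing the traffic delivered under a budget, provided that a router may be served in part. They asked for a PTAS when each router must be served entirely or not at all, and both the budget and the capacities are hard.

We show that their FPTAS does not extend to this case unless P = NP, and we determine how close one can come. We give a deterministic $(1-\epsilon)$-approximation with running time $N^{(1/4+o(1))/\epsilon}$ for fixed $\epsilon$, where $N$ is the input length and $o(1)$ vanishes as $\epsilon\to0$. We also prove a matching conditional lower bound. A randomized scheme with a constant smaller than $1/4$ exists if and only if, for some fixed $k$, the $k$-SUM problem on polynomially bounded integers has a randomized algorithm with exponent below $k/2$. The lower bound holds even on spiders in which all purchasable links have the same capacity.

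## 1 Introduction

In a service provider's network, routers send alarms, billing records and other management data to a gateway. Each router forwards this traffic to a single next hop, so the flow is *confluent* and its routes form a tree. If the tree is overloaded, the provider can buy tunnels from some routers straight to the gateway. A limited budget may not suffice to serve everyone, and the goal is then to deliver as much traffic as possible.

Bhatia et al. [2] gave a fully polynomial-time approximation scheme (FPTAS) for this problem on trees. Their solutions may deliver only a fraction of a router's demand. In their concluding section they ask for a polynomial-time approximation scheme (PTAS) for the *all-or-nothing* version with a hard budget and hard capacities. They also conjecture that their algorithm handles this version if capacities may be exceeded by a factor of $1+\epsilon$.

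**A path with two flows, an example:** Suppose that the router at the bottom of a path needs a tunnel, and that tunnels get cheaper higher up. Its traffic climbs to the chosen tunnel. By confluence, every router that it passes loses its own route to the gateway. Now suppose that demands grow higher up. Buying a cheaper tunnel then forces us to send a larger demand out of the top of the path. Thus confluence ties the money spent on one flow to the capacity used by another. When $k$ such paths share a bottleneck, the budget and the bottleneck together enforce an exact equation in $k$ numbers.

We show that, to first order in the exponent of the running time, this example is the hardest that any tree can produce.

### 1.1 Related work

Approximation algorithms for confluent flows were developed in [5, 4], and strong hardness results for general capacitated networks appear in [12]. Dressler and Strehler [7] give an FPTAS for maximum confluent flow on graphs of bounded treewidth. Kawabata and Nishizeki [9] give one for partitioning a capacitated tree among fixed suppliers. Neither problem has a budget for buying sinks. We know of no earlier answer to the question of [2].

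The closest results in spirit concern two-dimensional knapsack. It has no FPTAS unless P = NP [11], and no scheme with running time $f(\epsilon)N^{O(1)}$ unless FPT = W[1] [10]. Our reduction borrows from these works the idea of enforcing an equation by two opposing inequalities.

Bringmann, Kulik and Węgrzycki [3] recently obtained exponent $(d-1)/(2\epsilon)+O(d)$ for $d$-dimensional knapsack, and an equivalence with $k$-SUM for $d=2$. They create slack, compute representative solutions, and apply meet in the middle. Our algorithm has the same outline. Their theorem does not apply here, because a tree has a capacity constraint on every edge and the routes must also be chosen. The answer is different as well: the leading constant is $1/4$ rather than $1/2$.

We use three other known ideas. The recurrence in Lemma 2 is that of [2]. The counting argument in Lemma 4 comes from time-dependent shortest paths; see [8]. The conversion of inequalities to equations in Lemma 5 follows [13] and is also used in [3].

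### 1.2 Our Results

In Section 2 we reduce $k$-SUM to approximating the all-or-nothing problem with $\epsilon=1/(2k+1)$. Hence there is no FPTAS unless P = NP, and no scheme with running time $f(\epsilon)N^{O(1)}$ unless FPT = W[1].

In Section 3 we show that this hardness needs both kinds of constraint. If either the budget or the capacities may be exceeded by a factor of $1+\epsilon$, routine rounding gives a fully polynomial algorithm. This confirms the conjecture of [2] for a variant of their dynamic program.

In Sections 4 and 5 we give a PTAS that violates no constraint. On a tree with $n$ vertices it runs in time
$$n^{1/(4\epsilon)}\cdot(N/\epsilon)^{O(\epsilon^{-2/3})}.$$
Faster algorithms for $k$-SUM speed up this scheme. Together with the reduction, this gives our main result, Theorem 6: the best coefficient of $1/\epsilon$ in the exponent of a randomized scheme is exactly half the best coefficient of $k$ in the exponent of $k$-SUM. This identity needs no complexity assumption.

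## 2 Preliminaries and Hardness results

**Definition 1** *In the all-or-nothing augmentation problem, the input is a tree $T$ with $n\ge2$ vertices and root $r$, edge capacities $c_e$, demands $s_v$, and a budget $B$. Each vertex $v\ne r$ offers a link to $r$ of capacity $c_v$ and price $p_v$. All numbers are nonnegative integers.*

*A solution buys links of total price at most $B$ and chooses a set of served vertices. Each served vertex sends its whole demand to $r$ on one simple path, using bought links and tree edges in either direction. All paths that visit a vertex $v\neq r$ must leave it by the same edge, and no capacity may be exceeded. The goal is to maximize the throughput, which is the total demand served.*

We write OPT for the optimal throughput and $N$ for the input length in bits. As in [2], we work directly with confluent flows and leave aside the link weights that induce them.

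**Definition 2** *In $k$-SUM we are given sets $A_1,\dots,A_k$, each of at most $m$ nonnegative integers, and a target $\tau$. We must decide whether $\tau\in A_1+\dots+A_k$. An instance is small if all elements are at most $m^{2k}$. Let $\kappa$ be the infimum of all $\alpha$ such that, for some fixed $k\ge2$, small instances can be decided with bounded error in time $O(m^{\alpha k})$.*

Sorting solves 2-SUM, so $\kappa\le1/2$. The statement $\kappa=1/2$ says that no $k$ admits an exponent below $k/2$. It is unaffected by the recent small improvements over $\lceil k/2\rceil$ for odd $k$ that are discussed in [3].

An approximation scheme has *rate* $\beta$ if, for each fixed $\epsilon$, it finds a $(1-\epsilon)$-approximation in time $O(N^{(\beta+o(1))/\epsilon})$. Here $o(1)$ depends only on $\epsilon$ and tends to zero with it. A *spider* is a tree with at most one vertex of degree greater than two.

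**Theorem 1** *From a $k$-SUM instance we can construct in polynomial time an all-or-nothing instance on a spider, with at most $k(m+1)+2$ vertices and equal link capacities, that has the following property. For $\epsilon=1/(2k+1)$, a $(1-\epsilon)$-approximate solution serves $2k$ vertices of positive demand if and only if the $k$-SUM instance has a solution.*

**Proof:** After adding $1$ to each element and $k$ to the target, assume that the elements lie in $[1,U]$. We may assume that the sets are nonempty and that $\tau\le kU$. Write $A_i=\{a_{i,1}<\dots<a_{i,m_i}\}$ and put $M=4k^2U$.

The root is joined to a hub $u$ of demand zero by an edge of capacity $kM+\tau$. For each $i$ there is a leg $v_{i,0},v_{i,1},\dots,v_{i,m_i},u$, whose edges have capacity $M+U<2M$. The vertex $v_{i,0}$ has demand $M$. For $j\ge1$, the vertex $v_{i,j}$ has demand $M+a_{i,j}$, and we call it *large*.

Every link has capacity $M$. For $1\le j\le m_i$, the link at $v_{i,j-1}$ has price $M-a_{i,j}$. The remaining links have price $M$. The budget is $kM-\tau$.

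Suppose that $\sum_i a_{i,j_i}=\tau$. In leg $i$, serve $v_{i,0}$ through the link at $v_{i,j_i-1}$, and serve $v_{i,j_i}$ through the hub. This is feasible, so $\mathrm{OPT}\ge2kM$.

In any solution, a large demand fits on no link and must go up its leg and through the hub. The top edge of a leg has room for only one demand. So each leg has at most one served large vertex, and at most two served vertices.

Suppose that $2k$ vertices of positive demand are served. Then in leg $i$ these are $v_{i,0}$ and one large vertex $v_{i,\ell_i}$. The path of $v_{i,0}$ cannot visit $v_{i,\ell_i}$, since confluence would then put both demands on the top edge. Hence it uses the link at some $v_{i,j_i-1}$ with $j_i\le\ell_i$. The budget, the ordering of $A_i$, and the hub edge give, in turn,
$$\tau\le\sum_i a_{i,j_i}\le\sum_i a_{i,\ell_i}\le\tau .$$
So the $k$-SUM instance has a solution.

Finally, a solution serving fewer than $2k$ such vertices has throughput at most
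$$(2k-1)M+kU<(2k-1)M+\frac{M}{2k+1}=(1-\epsilon)\,2kM .$$
It is therefore not a $(1-\epsilon)$-approximation when the $k$-SUM instance has a solution. □

**Theorem 2** *The following hold even for spiders with equal link capacities.*

*(a) There is no FPTAS unless P = NP.*

*(b) There is no scheme with running time $f(\epsilon)N^{O(1)}$, for computable $f$, unless FPT = W[1].*

*(c) Every scheme, even a randomized one, has rate at least $\kappa/2$.*

**Proof:** Subset Sum is the case in which $k$ is part of the input and $A_i=\{0,a_i\}$. This gives (a). Part (b) holds because $k$-SUM is W[1]-hard with parameter $k$ [6, 1].

For (c), fix $k$. A small instance is transformed in near-linear time into an instance with $N=O(m\log m)$. A scheme of rate $\beta$ therefore decides it with exponent $(2\beta+o(1))k$ as $k\to\infty$. Hence $\kappa\le2\beta$. □

The rest of the paper shows that part (c) is tight.

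## 3 Routing flow with one relaxed constraint

We first put the instance in a normal form $G$. Attach two leaves to each vertex $v$:

- a *source* of size $s_v$, by an edge of unlimited capacity;
- a *sink* of price $p_v$, by an edge of capacity $c_v$.

The sink of $r$ has price zero and unlimited capacity. An unlimited capacity is represented by $\sum_v s_v$.

Next replace each vertex of degree $d$ in $T$ by a path of $d$ *inner nodes*, and distribute its $d+2$ edges so that each inner node has degree three. The edges of these paths have unlimited capacity and are called *rigid*. The tree $G$ has $n$ sources, $n$ sinks and $O(n)$ nodes.

**Definition 3** *A routing directs some edges of $G$ and leaves the others idle, subject to three rules. Every inner node has exactly one outgoing edge. No edge enters a source or leaves a sink. No rigid edge is idle.*

A source is *served*, and a sink is *open*, if its edge is not idle. Following outgoing edges from an inner node or a served source leads to an open sink. The *basin* of an open sink is the subtree of all nodes that lead to it.

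The load of an edge is the total size of the sources whose paths use it. A routing is *feasible* if all loads are within capacity. Its *cost* is the total price of its open sinks. To *drop* a source is to make its edge idle, which preserves feasibility.

**Lemma 1** *(a) Solutions and feasible routings of cost at most $B$ can be converted into each other in polynomial time with no change in throughput.*

*(b) In a feasible routing with at least two open sinks, any one of them can be closed. This drops the sources of its basin, leaves the paths of all other sources unchanged, and opens no sink.*

**Proof:** (a) In a routing, the $d$ copies of a vertex have $d$ outgoing edges, of which $d-1$ are rigid. So exactly one edge leaves the set of copies. Contracting the rigid edges gives confluent paths, which we stop on their first arrival at $r$.

Conversely, take a solution. Let $r$ point to its own sink. Let every other vertex on a flow path point along that path, where using a link means pointing to the corresponding sink. Let each remaining vertex point to its parent. No edge receives two directions. Direct the edges of served sources inward, and direct each rigid path toward the copy at which the outgoing edge starts.

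(b) Every basin contains an inner node, and the inner nodes form a connected subtree. So some idle edge joins an inner node $u$ of the given basin to an inner node $u'$ of another. Make all leaf edges of the given basin idle, direct its other edges toward $u$, and direct $uu'$ toward $u'$. The redirected edges carry no flow. □

We round the objective in the usual way. Assume that $\mathrm{OPT}>0$, and guess the largest size $D$ served by an optimal routing. For a parameter $\delta\in(0,1)$, put $\sigma=\delta D/n$. *Forbid* all sources with size outside $[\sigma,D]$. Give each other source, of size $s$, the *weight* $\lfloor s/\sigma\rfloor\le n/\delta$. Sizes are not changed.

Drop the forbidden sources from the optimal routing. The result is a feasible routing $F$ of cost at most $B$, whose served sources have total weight $W$ with
$$\sigma W\ge \mathrm{OPT}-n\sigma\ge(1-\delta)\,\mathrm{OPT}. \tag{1}$$
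The throughput of any routing is at least $\sigma$ times its weight.

Now suppose that each sink has a nonnegative integer *charge*, and that some sinks are also forbidden. Root $G$ at a sink. We also allow some non-rigid edges to be deleted and regarded as idle, with each component rooted at a sink.

Let $R$ consist of a non-root node and its descendants, and let $e$ be the edge above $R$. A *partial routing* of $R$ assigns a state (up, down or idle) to $e$ and to the edges of $R$. It obeys Definition 3 on these edges and at the nodes of $R$. It uses no forbidden leaf, and the flow from the sources of $R$ respects the capacities of these edges. Its *label* is the triple
$$(\text{weight served},\ \text{charge of open sinks},\ \text{number of sources routed up through } e).$$
Its *excess* is the load on $e$ if $e$ is up, and zero if $e$ is idle. If $e$ is down, the excess is minus the largest additional flow that can enter through $e$ within the capacities.

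**Lemma 2** *For every state of $e$ and every label, we can find a partial routing of minimum excess, if one exists, in time polynomial in $N$ and in the largest weight and charge.*

**Proof:** At a leaf, an idle edge has excess $0$. An allowed source of size $s\le c_e$ may direct $e$ up, with excess $s$. An allowed sink may direct $e$ down, with excess $-c_e$.

At an inner node, try all states of its edges for which exactly one edge leaves the node and no rigid edge is idle. Try all labels of its at most two children, and let $t$ be the sum of their minimum excesses. There are three cases:

- If $e$ is up, require $t\le c_e$. The excess is $t$.
- If $e$ is idle, require $t\le0$. The excess is $0$.
- If $e$ is down, require $t\le0$. The excess is $\max(t,-c_e)$.

Labels add, except that the third coordinate becomes zero when $e$ is not up. Decreasing $t$ preserves each requirement and cannot increase the excess. It therefore suffices to keep the minimum for each state and label. □

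**Theorem 3** *Throughput at least $(1-\epsilon)\mathrm{OPT}$ can be achieved in time polynomial in $N$ and $1/\epsilon$ if we may exceed by a factor of $1+\epsilon$ either (a) the budget alone, or (b) the capacities alone.*

**Proof:** Take $\delta=\epsilon$ and root $G$ at the sink of $r$. By (1), it suffices to find a routing of weight at least $W$.

(a) Forbid sinks of price above $B$. Give a sink of price $p$ the charge $\lceil np/(\epsilon B)\rceil$, or zero if $B=0$. The routing $F$ has charge at most $n/\epsilon+n$. Any routing within this bound costs at most $(1+\epsilon)B$, and Lemma 2 finds one of maximum weight.

(b) Cap the capacities at $nD$. Round sizes and capacities down to multiples of $\epsilon\sigma/2$, keeping the weights. The routing $F$ remains feasible. Each allowed size is at most $1+\epsilon$ times its rounded value. There are now only $O(n^2/\epsilon^2)$ possible excesses. Run the recurrence of Lemma 2 with a table indexed by state, weight and excess, storing the minimum true cost. Return the heaviest routing of cost at most $B$. □

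## 4 Creating slack in an optimal routing

With hard constraints, any room for rounding must be paid for with throughput. Closing a sink frees money, and dropping a source frees capacity. The main observation is that these two operations cannot both be costly. If each of the roughly $1/(2\epsilon)$ highest-priced sinks is too valuable to close, their basins hold half of the throughput. The few basins in which rounding of flows is needed then hold only about half, so we can afford to drop a $2\epsilon$ fraction of their weight.

We may assume that $1/\epsilon$ is an integer and is at least $64$. Put
$$g=\lceil\epsilon^{-2/3}\rceil,\qquad \delta=1/g^2,\qquad \eta=\epsilon-\delta,\qquad h=\left\lceil\frac1{2\epsilon-3\delta}\right\rceil .$$
Since $\delta\le\epsilon^{4/3}\le\epsilon/4$, we have
$$\delta\le\eta,\qquad \delta+\frac1h\le2\eta,\qquad h\le\frac1{2\epsilon}+2g. \tag{2}$$
Define $\sigma$, the weights, $F$ and $W$ as in Section 3, using this $\delta$.

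Given a threshold $P\geq 0$, call a sink *expensive* if its price exceeds $P$. An expensive sink has charge zero. Any other sink, of price $p$, has charge $\lceil np/P\rceil\le n$, or zero if $P=0$. The *bill* of a routing is the price of its expensive open sinks plus $P/n$ times its total charge. Thus
$$\text{cost}\le\text{bill}\le\text{cost}+P. \tag{3}$$

We next describe how the tree will be cut into pieces.

**Definition 4** *A decomposition consists of a set $Z$ of at most $g$ non-rigid edges, a root sink in each component of $G-Z$, and a set $Y=\{y_1,\dots,y_q\}$ of at most $3g$ inner nodes that meets every component. Let $H$ consist of $Y$ and all inner ancestors of nodes in $Y$. We require that every node with two children in $H$ belongs to $Y$.*

*Segment* $i$ starts at $y_i$ and runs upward, stopping just before the next node of $Y$ or the root. The segments partition $H$. A *pendant subtree* consists of a node outside $H$ whose parent is in $H$, together with its descendants. *Cluster* $i$ is segment $i$ with its pendant subtrees. The clusters partition the non-root nodes. We write $j\prec i$, and say that cluster $j$ is below cluster $i$, if $y_j$ is a proper descendant of $y_i$.

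A *local routing* of a cluster directs upward the parent edge of each segment node. It also chooses, for each pendant subtree, a partial routing whose top edge is up or idle. Its label is the sum of their labels, and its bill is that of the sinks they open. A source whose path reaches the segment is *injected*. We associate two numbers with a local routing:

- $a$ is the total size of its injected sources.
- $b$ is the minimum, over segment nodes $v$, of the capacity of the parent edge of $v$ minus the size that this cluster injects at or below $v$.

So $b$ is the amount of flow that the segment can accept from lower clusters. We require $b\ge0$.

**Lemma 3** *Local routings, one per cluster, form a routing of $G$ when the edges of $Z$ are left idle. It is feasible if and only if $\sum_{j\prec i}a_j\le b_i$ for every $i$. Its bill is the sum of the local bills and the bill of the root sinks.*

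**Proof:** The only outgoing edge of a node in $H$ is its parent edge. The rules at all other non-root nodes hold by the definition of a partial routing. No flow enters a pendant subtree, so its capacities are respected. Segment $i$ carries its own injected flow and the flow injected in the clusters $j\prec i$. The latter enters at $y_i$ and crosses the whole segment. Finally, every open sink is a root or lies in exactly one cluster. □

The algorithm will guess the following information.

**Definition 5** *A plan consists of a source size $D>0$, a sink price $P$, a decomposition, and the following data for each cluster $i$:*

- *a mark, thin or thick, such that every cluster below a thin cluster is thin;*
- *a label $\lambda_i=(w_i,\chi_i,\nu_i)$ with $w_i\le n^2/\delta$, $\chi_i\le n^2$ and $\nu_i\le n$;*
- *an integer $0\le\xi_i\le3g$;*
- *a multiple $\hat a_i$ of $\sigma/(3g)$ in $[0,nD+\sigma]$.*

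*A group is a maximal thin cluster together with all clusters below it. Every group must satisfy*
$$\sum_{i\text{ in the group}}\min(\xi_i,\nu_i)\le h+g. \tag{4}$$
*A choice of local routings fits the plan if:*

*(F1) routing $i$ has label $\lambda_i$, opens at most $\xi_i$ expensive sinks, and has $a_i\le\hat a_i$;*

*(F2) $\sum_{j\prec i}\hat a_j\le b_i$ for every thick cluster $i$;*

*(F3) $\sum_{j\prec i}a_j\le b_i$ for every thin cluster $i$.*

There are $(n/\epsilon)^{O(g)}$ plans. By Lemma 3, every fitting choice is feasible. Conditions (F1) and (F2) each concern a single local routing, and (F3) links only clusters of the same group.

**Theorem 4** *Some plan, with the correct value of $D$, has a fitting choice of weight at least $(1-\eta)W$ and bill at most $B$.*

**Proof:** We modify $F$ and read off the plan in four steps.

*Step 1: closing a sink.* List the open sinks $z_1,z_2,\dots$ by nonincreasing price. Extend the list with dummy sinks that have price zero and empty basins. Among the first $g^2$ sinks, one has a basin of weight at most $\delta W\le\eta W$. Let $z_j$ be the first sink whose basin has weight at most $\eta W$, so $j\le g^2$.

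- **Case A:** $j\le h+g$. Put $z=z_j$.
- **Case B:** $j>h+g$. Let $z$ be one of the first $g^2$ sinks whose basin has weight at most $\delta W$.

Let $P$ be the price of $z$. (Zero is a permitted value, being the price of the sink of $r$.) If $z$ is not a dummy, close it. Lemma 1 applies because its basin has weight less than $W$. By (3), the bill is now at most $B$.

Fewer than $g^2$ expensive sinks are open. In Case A fewer than $h+g$ are open, and we have lost weight at most $\eta W$. In Case B we have lost at most $\delta W$, and $h+g$ basins of weight greater than $\eta W$ remain.

*Step 2: choosing the roots.* There is a nonempty set $X$ of at most $g$ inner nodes such that each component of $G-X$ contains at most $g$ expensive open sinks. To find it, temporarily root $G$ at an inner node. Repeatedly select a lowest node whose remaining subtree has more than $g$ such sinks, and remove that subtree. This happens fewer than $g$ times. If it never happens, take any one inner node.

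Call a basin *central* if it meets $X$. There are at most $g$ central basins. While some component contains two of them, delete an idle edge on the path between them. Let $Z$ be the set of deleted edges. Then $|Z|<g$, and each component of $G-Z$ contains exactly one central basin. Root the component at the sink of that basin.

Let $H$ consist of $X$ and its inner ancestors. Every node of $H$ lies in a central basin and points to its parent.

*Step 3: dropping sources.* In Case A, call every node of $H$ thin and drop nothing.

In Case B, call a node of $H$ thick if its parent edge carries more than $h$ sources, and thin otherwise. These marks stay fixed from now on. Every ancestor in $H$ of a thick node is thick. For each thick node with no thick proper descendant, drop the lightest source on its parent edge.

These lowest thick nodes carry disjoint sets of sources. Each set has more than $h$ members and lies in a central basin. We therefore lose at most a $1/h$ fraction of the weight of the central basins. At least $h$ of the basins of weight greater than $\eta W$ are not central, so the central basins have weight at most $(1-h\eta)W$. By (2), the total loss in Case B is at most
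$$\delta W+\frac{(1-h\eta)W}{h}=\Big(\delta+\frac1h-\eta\Big)W\le\eta W .$$

In both cases the resulting routing $F^*$ is feasible, has weight at least $(1-\eta)W$, and has bill at most $B$. Every allowed source has size at least $\sigma$. So in $F^*$ the parent edge of every thick node has at least $\sigma$ spare capacity.

*Step 4: the plan.* Let $Y$ consist of $X$, the nodes with two children in $H$, and the lowest thick nodes. Every leaf of the forest $H$ is in $X$, so each of these three sets has at most $g$ members. We obtain a decomposition, and $F^*$ restricts to a local routing on each cluster.

A thick node outside $Y$ has exactly one child in $H$, and that child is thick. Hence each segment is entirely thin or entirely thick. Mark its cluster accordingly.

Let $\lambda_i$ be the label of $F^*$ in cluster $i$, and let $\xi_i$ be its number of expensive open sinks there. Removing $y_i$ from the cluster leaves at most three connected pieces, none of which meets $X$. Thus $\xi_i\le3g$. Let $\hat a_i$ be $a_i$ rounded up to a multiple of $\sigma/(3g)$.

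Condition (F1) holds by construction, and (F3) holds by feasibility. For a thick cluster $i$, the spare capacity gives
$$\sum_{j\prec i}\hat a_j\le\sum_{j\prec i}a_j+\sigma\le b_i,$$
which is (F2).

It remains to check (4). In Case A, the sum of all $\xi_i$ is less than $h+g$. In Case B, all sources injected in a group cross the parent edge of its highest segment node. That node is thin, so the sum of $\nu_i$ over the group is at most $h$. □

## 5 Maximizing throughput with hard constraints

We now find a fitting choice of minimum bill for a given plan. A cluster can have exponentially many pairs $(a,b)$, and in a thin cluster we have no slack with which to round them. The next lemma shows that few of these pairs matter. A local routing with values $(a',b')$ *dominates* one with values $(a,b)$ if $a'\le a$ and $b'\ge b$.

**Lemma 4** *Fix a plan, a cluster with label $\lambda$, and a set $J$ of expensive sinks. Consider the local routings with label $\lambda$ that open no expensive sink outside $J$. In time polynomial in $N$ and $1/\epsilon$, we can find a family of at most $Q=(n/\epsilon)^{O(1)}$ of them such that each of them is dominated by a member of the family.*

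**Proof:** Forbid the expensive sinks outside $J$. Let $v_1,\dots,v_\ell$ be the segment from bottom to top, and let $c_t$ be the capacity of the parent edge of $v_t$.

Build a layered graph with nodes $(t,\mu)$, where $0\le t\le\ell$ and $\mu\le\lambda$ is a label. Include an arc from $(t-1,\mu)$ to $(t,\mu')$ if the pendant subtrees at $v_t$ have partial routings, with top edges up or idle, whose labels sum to $\mu'-\mu$. The length of the arc is the least total size that such routings inject. (An empty sum is zero.) Lemma 2 computes this graph, which has $(n/\epsilon)^{O(1)}$ arcs.

For an integer $x\ge0$, call a path from $(0,0)$ *$x$-feasible* if, for every $t$, the length of its first $t$ arcs is at most $c_t-x$. A $0$-feasible path $\pi$ to $(\ell,\lambda)$ describes a local routing. Its value $a(\pi)$ is its length, and $b(\pi)$ is the largest $x$ for which it is $x$-feasible. Every local routing under consideration is dominated by such a path.

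Let $d_x(\omega)$ be the minimum length of an $x$-feasible path to the node $\omega$, or $\infty$ if there is none. Call an arc from $\omega$ into layer $t$ *alive at $x$* if
$$x+d_x(\omega)+(\text{length of the arc})\le c_t .$$
The values $d_x$ can be computed layer by layer using the alive arcs. They are nondecreasing in $x$. So an arc that is not alive at $x$ is not alive at any larger value.

Start with $x=0$. While $d_x(\ell,\lambda)$ is finite, find a shortest $x$-feasible path $\pi$ to $(\ell,\lambda)$ all of whose prefixes also attain $d_x$. Output $\pi$ and replace $x$ by $x'=b(\pi)+1$.

Every arc of $\pi$ is alive at $x$. Since $\pi$ is not $x'$-feasible, one of its arcs, from some $\omega$ into layer $t$, has $x'+d_x(\omega)+\text{length}>c_t$. As $d_{x'}(\omega)\ge d_x(\omega)$, this arc is not alive at $x'$. The number of iterations is therefore at most the number of arcs.

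Finally, take any $0$-feasible path to $(\ell,\lambda)$, with values $(a,b)$. Some iteration has $x\le b\le b(\pi)$. The given path is $x$-feasible, so $a(\pi)\le a$. Thus $\pi$ dominates it. □

The local routings in a group will be combined by the following lemma, whose ingredients are standard.

**Lemma 5** *Suppose we are given $q$ nonempty lists of vectors in $\{0,\dots,2^L-1\}^d$ and a target vector in the same range. Let each list have size at most $\Gamma$, and let $\Pi$ be the product of the sizes. We can select one vector from each list so that the sum is at most the target, or report that this is impossible, in time $\Pi^{1/2}\,\Gamma^{O(1)}(2qL)^{O(d)}$.*

*If, for some fixed $k\ge2$, small $k$-SUM instances can be decided with bounded error in time $O(m^{\alpha k})$, then a bounded-error algorithm achieves the same bound with $\Pi^\alpha$ in place of $\Pi^{1/2}$.*

**Proof:** Consider one coordinate, with selected entries $x_1,\dots,x_q$ and target $t$. Put
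$$\Delta_\ell=\lfloor t/2^\ell\rfloor-\sum_j\lfloor x_j/2^\ell\rfloor .$$
We claim that $\sum_jx_j\le t$ if and only if either $0\le\Delta_0<q$, or $q\le\Delta_\ell<2q$ for some $0\le\ell<L$. Each condition is sufficient, since each floor loses less than one. Conversely, suppose that $\Delta_0\ge q$, and take the largest $\ell$ with $\Delta_\ell\ge q$. Then $\ell<L$, and $\Delta_\ell\le2\Delta_{\ell+1}+1<2q$.

Trying a pair $(\ell,\Delta_\ell)$ for each coordinate gives at most $(2qL)^d$ systems of $d$ equations $\sum_j\lfloor x_j/2^\ell\rfloor=\lfloor t/2^\ell\rfloor-\Delta_\ell$. Discard systems with a negative right-hand side. Write each remaining system as one equation in base $q2^L$; no carries occur. All sums then have at most $L'=O(d(L+\log q))$ bits.

Distribute the lists among $k$ bins, always adding the next list to a bin with the smallest product of sizes. Each bin ends with product at most $\Pi^{1/k}\Gamma$. Forming all sums within each bin gives a $k$-SUM instance. For the first assertion, take $k=2$ and sort.

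For the second, let $m$ be the least integer exceeding $\Pi^{1/k}\Gamma$, $L'$ and a sufficiently large constant. Reduce the instance modulo a random prime at most $m^{2k}$. The resulting congruence is decided by $k$ small instances, one for each possible multiple of the prime added to the target. A solution always survives. If there is none, each of the at most $m^k$ tuples misses the target by a number with at most $L'\le m$ prime factors. So at most $m^{k+1}$ of the $\Omega(m^{2k}/\log m)$ primes create a false solution. We have $\alpha k\ge1$ because the input must be read, so the time to form the instances is also within the bound.

To recover a selection, halve the lists repeatedly, using $O(q\log\Gamma)$ decisions. Repeating each randomized call logarithmically many times in the number of calls keeps the total error bounded. □

The Algorithm **ANA** for all-or-nothing augmentation is as follows.

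**Algorithm.**

Input:

- An instance in normal form.
- An accuracy $\epsilon$.

1. For every plan:

   (a) For each cluster $i$, take the union of the families of Lemma 4 over all sets $J$ of at most $\xi_i$ expensive sinks. Delete the members that violate (F1) or (F2). For each pair $(a,b)$, keep only one member of minimum bill. Call the resulting list $\Lambda_i$.

   (b) For each thick cluster, choose a member of its list with minimum bill.

   (c) For each group, choose one member of each of its lists so that (F3) holds and the total bill is minimum.

   (d) If all these choices exist and the combined routing has bill at most $B$, record it.

2. Output the recorded routing of largest throughput, or the empty solution if none was recorded.

□

**Theorem 5** *Algorithm* **ANA** *returns a solution of throughput at least $(1-\epsilon)\mathrm{OPT}$ that respects the budget and all capacities. It can be implemented deterministically in time*
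$$n^{1/(4\epsilon)}(N/\epsilon)^{O(\epsilon^{-2/3})}.$$
*If, for some fixed $k\ge2$, small $k$-SUM instances can be decided with bounded error in time $O(m^{\alpha k})$, then it has a bounded-error implementation with running time $n^{\alpha/(2\epsilon)}(N/\epsilon)^{O(\epsilon^{-2/3})}$. Here the hidden constant may depend on $k$ and $\alpha$.*

**Proof:** Every recorded routing fits its plan and is therefore feasible. By (3), its cost is at most $B$.

Consider the plan and the fitting choice of Theorem 4. In cluster $i$, apply Lemma 4 with $J$ equal to the set of expensive sinks opened there. This gives a dominating local routing with the same label. Its bill is no larger, because it has the same charge and opens no new expensive sink. Domination preserves (F1), (F2) and (F3). So the lists contain a fitting choice of bill at most $B$.

The groups and the thick clusters are independent of one another, so steps (b) and (c) find such a choice. Its weight is fixed by the labels. By (1), its throughput is at least
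$$\sigma(1-\eta)W\ge(1-\eta)(1-\delta)\,\mathrm{OPT}\ge(1-\epsilon)\,\mathrm{OPT}.$$

For the running time we bound each list in two ways. There are at most $n-1$ expensive sinks, hence at most $n^{\xi_i}$ sets $J$, so $|\Lambda_i|\le Qn^{\xi_i}$. Also, the pair $(a,b)$ is determined by the set of injected sources, which has $\nu_i$ members. So $|\Lambda_i|\le n^{\nu_i}$.

Since $\xi_i\le3g$, each list has size $(n/\epsilon)^{O(g)}$ and is built in time $(N/\epsilon)^{O(g)}$. By (4) and (2), the product of the list sizes in a group is
$$\Pi\le Q^{3g}n^{h+g}\le n^{1/(2\epsilon)}(n/\epsilon)^{O(g)} .$$

Let $C$ be the largest capacity. Write (F3) as $\sum_{j\prec i}a_j+(C-b_i)\le C$. Add one more inequality that bounds $n$ times the total bill, and binary search on this integer bound. Step (c) then consists of $O(N)$ applications of Lemma 5 per group, with $q\le3g$, $d\le3g+1$ and $L=O(N)$. Each takes time $\Pi^{1/2}(N/\epsilon)^{O(g)}$, or $\Pi^\alpha(N/\epsilon)^{O(g)}$ in the randomized case, including repetitions to reduce the error. Multiplying by the $(n/\epsilon)^{O(g)}$ plans gives both bounds. □

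**Theorem 6** *The infimum of the rates of randomized approximation schemes for all-or-nothing augmentation on trees is exactly $\kappa/2$. The same holds for spiders with equal link capacities. In particular, rate $1/4$ is achieved deterministically, and a randomized scheme of smaller rate exists if and only if $\kappa<1/2$.*

**Proof:** Theorem 2(c) gives the lower bound on spiders. Theorem 5 gives rate $1/4$ deterministically on all trees, and a randomized scheme of rate at most $\alpha/2$ for every $\alpha>\kappa$. □

## 6 Conclusion and open problems

The all-or-nothing problem of [2] has a PTAS with a hard budget and hard capacities. Unlike the version with divisible demands, it has no FPTAS unless P = NP, and the leading term of its best exponent is determined by that of $k$-SUM.

We have not determined the lower-order term. Can the additive $O(\epsilon^{-2/3})$ in the exponent be replaced by a constant, as it can for two-dimensional knapsack [3]? Our hard instances have long legs, so it is also natural to ask whether trees of bounded depth admit running time $f(\epsilon)N^{O(1)}$. Finally, Step 3 of Theorem 4 relies on every source worth serving being large enough to leave useful slack when it is dropped. This fails if profits are unrelated to demands, and we do not know the best rate in that case.
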